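\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,natbib,geometry}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\psel}{p_{\mathrm{sel}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Prior-free selective inference for exceptional groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a group is singled out because its sample mean exceeds those of its rivals, one would like a confidence interval whose coverage holds conditionally on that event. In the normal means model, every such interval has infinite expected width if the means of the rivals are unrestricted, and the empirical Bayes intervals proposed as a remedy have no coverage guarantee. We show that the obstruction disappears under a hierarchical model, with no need to estimate or restrict the distribution of the means. An interval computed from the selected observation and its $k$th best rival has finite expected width and at least nominal selective coverage for every value of the selected mean, every distribution of the other means, and any number $p\ge2$ of rivals. The guarantee also holds for fixed means, provided no single rival dominates the rest. On average, the lower limit extends at most a constant multiple as far as that of an oracle who knows the other means, or their distribution. For every distribution of the means and every value of the selected mean, the expected width is within a constant factor of the smallest attainable by a distribution-free procedure. These constants do not depend on the number of groups or on the probability of selection.
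\end{abstract}

\section{Introduction}

Studies that compare many treatments, schools or models often end with a statement about the one that did best. The outcome of that group overstates its mean, especially if it is an ``underdog'' whose win was improbable. An interval that can be trusted in this case needs selective coverage: it must cover at the nominal rate conditionally on the group being selected, whatever the true mean of the group may be.

\citet{akm} obtain selective coverage by conditioning further on the outcomes of the other groups, which we call the rivals. Intervals of this kind have infinite expected width \citep{kl}. \citet{ht} showed that so does every interval with constant selective coverage, and conjectured that allowing conservative coverage would not help. This has since been proved by \citet[Proposition 1(iii)]{qu}. Most remedies therefore change the problem. Some control coverage only on average over which group wins \citep{akm,zf,sb}, and can have arbitrarily low coverage for an underdog. Others randomize the selection \citep{tt,bakshi} or require additional measurements \citep{qu}.

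\citet{ht} took a different route. They observed that an oracle who knows the means of the rivals can have both selective coverage and finite expected width. To imitate the oracle, they modeled those means as a sample from a distribution $G$ and estimated them by empirical Bayes methods. The resulting intervals often perform well, but they carry no guarantee, and in the reported experiments a nominal rate of 95\% can fall to about 80\% for rare winners. This leaves open whether information shared across groups can actually deliver selective coverage at finite expected width.

In this article we show that it can, and that $G$ need not be estimated. We truncate the distribution of the selected observation at the $k$th best rival, for some $k\ge2$, and calibrate the result with a binomial tail probability. The interval has finite expected width and three finite-sample guarantees:
\begin{description}
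\item{Hierarchical:} selective coverage for every $G$ and every value of the selected mean;
\item{Fixed:} selective coverage for every value of the selected mean and all fixed rival means under which no one rival is dominant;
\item{Marginal:} coverage on average over which group wins, for all fixed means.
\end{description}
No prior is placed on the mean of the selected group. This distinguishes the first guarantee from the usual empirical Bayes coverage, which averages over that mean \citep{akp}. To our knowledge, no interval of finite expected width was previously known to have either of the first two properties.

Section 2 establishes these guarantees and extends the first to groups of any rank. Section 3 compares the interval with the oracle of \citet{ht}, for arbitrary fixed means. Section 4 shows that under the hierarchical model its expected width is optimal among distribution-free procedures, up to a constant factor, simultaneously at every $G$ and every value of the selected mean. Section 5 discusses limitations.

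The statistic we use is not new. For $k=1$ it is the conditional pivot of \citet{akm}, written as a ratio of $p$-values by \citet{sood}. For general $k$ it is the one-sided form of the pivot of \citet{rtt}, which is exact given that a group is among the top $k$. That property does not control errors given that the group is first, an event whose conditional probability can be small. Gaps to lower order statistics are used by \citet{sb} to obtain marginal coverage, and \citet{qu} use the integrability of the reciprocal of the second gap in a model with auxiliary data. What is new here is a sharp bound on the distribution of the statistic given that the group is first, together with the optimality theory for the resulting interval.

\section{Selective coverage control with finite width}

\subsection{An interval based on the $k$th rival}

In the normal means model we observe independent $Y\sim N(\theta,\sigma^2)$ and $X_j\sim N(\eta_j,\tau_j^2)$, $j=1,\ldots,p$, with $\sigma$ known and $p\ge2$. An interval for $\theta$ is reported when $Y$ exceeds every $X_j$, an event written $\bs X\prec Y$. We will also allow non-normal rivals, but all $p+1$ observations remain independent. Unless stated otherwise, $\Pr$ and $\E$ are conditional on $\bs X\prec Y$. Thus a procedure $C$ has selective coverage $\Pr(\theta\in C)$ and selective expected width $\E|C|$, where $|C|$ is Lebesgue measure.

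Fix $0<\alpha\le1/4$, and put $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\alpha/2)$. Order the rivals as $X_{(1)}\ge\cdots\ge X_{(p)}$ and let $D_k=Y-X_{(k)}$. The procedure has two tuning constants $(k,m)$. Either they are integers with $2\le k\le m\le p$, or $k=2$ and $m$ is a real number in $(1,p]$. Define $\Psi(0)=0$ and
\begin{equation}
\Psi(v)=v\sum_{i=0}^{k-1}\binom mi\,(v^{-1/m}-1)^i,\qquad 0<v\le1.
\label{eq:Psi}
\end{equation}
For integer $m$, this is the probability that a binomial variable with $m$ trials and success probability $1-v^{1/m}$ is less than $k$. In both cases
\begin{equation}
\Psi'(v)=\binom{m-1}{k-1}(v^{-1/m}-1)^{k-1}.
\label{eq:dPsi}
\end{equation}
Hence $\Psi$ is increasing and concave, with $\Psi(1)=1$ and $\Psi(v)\ge v$.

\begin{definition}
Let $c$ solve $\Psi(e^{-c})=\alpha/2$. The $k$th rival interval is $C=(L,\,Y+z\sigma)$, where $L$ is the solution of
\begin{equation}
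\frac{\bar\Phi\{(Y-L)/\sigma\}}{\bar\Phi\{(X_{(k)}-L)/\sigma\}}=e^{-c}.
\label{eq:L}
\end{equation}
\end{definition}

Lemma \ref{lem:ell} in Appendix A shows that the left side of \eqref{eq:L} increases from $0$ to $1$ in $L$, and that
\begin{equation}
Y-L\le c\sigma^2/D_k+\sigma\sqrt{2c}.
\label{eq:arm}
\end{equation}
If the rivals have densities bounded by $B$, the unconditional probability that at least $k$ of them fall in $[Y-u,Y)$ is at most $\binom pk(Bu)^k$. So $\Pr(D_k\le u)=O(u^k)$, and $|C|$ has finite selective moments of all orders less than $k$. In particular, $\E|C|<\infty$ for every $\theta$.

The upper limit needs no adjustment. Let $F_j$ be the distribution function of $X_j$ and let $J=\prod_jF_j$. Selection multiplies the density of $Y$ by a nondecreasing function proportional to $J$, so it makes $Y$ stochastically larger, and
\begin{equation}
\Pr(\theta\ge Y+z\sigma)\le\alpha/2.
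\label{eq:upper}
\end{equation}
It remains to control the error rate of the lower limit.

\subsection{Coverage under a hierarchical model}

Let $S$ be the survival function of $Y$ before selection, and set
\[
R=S(Y)/S(X_{(k)}).
\]
Then $\theta\le L$ exactly when $R\le e^{-c}$. Our bounds on the distribution of $R$ use only that $Y$ has a positive density on its support $(-\infty,w)$, for some $w\le\infty$.

Fix $v\in(0,1)$. Let $x_v(y)$ solve $S(x)=S(y)/v$, with $x_v(y)=-\infty$ if $S(y)\ge v$. Let $N$ count the rivals in the window $(x_v(Y),Y)$, so that
\[
R\le v\quad\Longleftrightarrow\quad N<k.
\]
Given $Y$ and selection, the rivals are independent, and rival $j$ misses the window with probability
\[
e^{-a_j}=F_j(x_v(Y))/F_j(Y).
\]
Write $A=\sum_ja_j$ and $V=e^{-A}=\Pr(N=0\mid Y)$. The distribution of $V$ depends on everything that is unknown about the rivals, but its mean does not.

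\begin{lemma}
\label{lem:mean}
For any $F_1,\ldots,F_p$, we have $\E V=v$.
\end{lemma}

\begin{proof}
Before selection $S(Y)$ is uniform, so selection has probability $\int_0^1J(S^{-1}(u))\,du$. This probability times $\E V$ equals
\[
\int_0^vJ(S^{-1}(u/v))\,du=v\int_0^1J(S^{-1}(u))\,du.\qedhere
\]
\end{proof}

Lemma \ref{lem:mean} is the exactness of the conditional test, viewed by conditioning on $Y$ instead of on $\bs X$. The advantage of this view is that the probability of fewer than $k$ rivals in the window can be bounded by a concave function of the probability of none. The next lemma is a special case of a classical comparison of order statistics \citep{pp}.

\begin{lemma}
\label{lem:compare}
Let $N$ count the occurrences of finitely many independent events with probabilities $1-e^{-a_j}$, where $A=\sum_ja_j<\infty$. If $a_j\le A/m$ for all $j$, then $N<k$ with probability at most $\Psi(e^{-A})$.
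\end{lemma}

\begin{proof}
We may assume $A>0$. For $k=2$ the probability is $e^{-A}\{1+\sum_j(e^{a_j}-1)\}$. Convexity gives $e^{a_j}-1\le(ma_j/A)(e^{A/m}-1)$, and summing proves the claim.

For integer $m$, suppose two of the $a_j$ lie strictly between $0$ and $A/m$. Move them apart, keeping their sum fixed, until one reaches an endpoint. The probability that neither event occurs is unchanged and the probability that both occur decreases, so $N$ becomes stochastically smaller. After finitely many such steps, $m$ of the $a_j$ equal $A/m$ and the rest are zero. Then $N$ is binomial and the bound holds with equality.
\end{proof}

\begin{theorem}
\label{thm:main}
Suppose the rivals are independent and identically distributed according to any distribution, or more generally that each $F_j$ occurs at least $m$ times among $F_1,\ldots,F_p$. Then
\begin{equation}
\Pr(R\le v)\le\Psi(v)\qquad\text{for all }v\in(0,1).
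\label{eq:main}
\end{equation}
Consequently, the $k$th rival interval has selective coverage at least $1-\alpha$ for every $\theta\in\bbR$.
\end{theorem}

\begin{proof}
Each value $a_j$ is shared by at least $m$ rivals. If $V>0$, this gives $a_j\le A/m$ and Lemma \ref{lem:compare} applies. If $V=0$, at least $\lceil m\rceil\ge k$ rivals lie in the window with certainty. In either case $\Pr(N<k\mid Y)\le\Psi(V)$. By Jensen's inequality and Lemma \ref{lem:mean},
\[
\Pr(R\le v)\le\E\Psi(V)\le\Psi(\E V)=\Psi(v).
\]
Take $v=e^{-c}$ and combine with \eqref{eq:upper}.
\end{proof}

The theorem applies in particular to the hierarchical model
\begin{equation}
\eta_j\sim G,\qquad X_j\mid\eta_j\sim N(\eta_j,\tau^2),\qquad\text{independently for }j=1,\ldots,p,
\label{eq:hier}
\end{equation}
with $G$ unknown and unrestricted. The rivals then have a bounded density, so the expected width is finite without any moment condition on $G$. Here $\theta$ is fixed and the joint distribution of $(\bs\eta,\bs X,Y)$ is conditioned on selection. This is the random-parameter formulation of \citet{yekutieli}, which \citet{ht} use to fit $G$. Unequal variances are covered if the pairs $(\eta_j,\tau_j)$ are a random sample, or if the rivals fall into strata of at least $m$ groups, each with its own $G$ and $\tau$.

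The calibration cannot be improved, even for normal rivals.

\begin{proposition}
\label{prop:sharp}
If $m=p$ and the rivals are $N(0,\tau^2)$, then $\Pr(\theta\le L)\to\alpha/2$ as $\theta\to-\infty$.
\end{proposition}

The same argument gives an interval for a group of any rank. Suppose $n_-$ rivals lie below $Y$ and $n_+$ lie above it. If $n_-\ge2$, compute $L$ from the rivals below $Y$ as though there were no others, with tuning constants that depend only on $n_-$. If $n_-=1$, use \eqref{eq:L} with $k=1$ and $e^{-c}=\alpha/2$. If $n_-=0$, set $L=Y-z\sigma$. Construct the upper limit symmetrically from the rivals above $Y$.

\begin{corollary}
\label{cor:rank}
Let the rivals be independent with a common bounded density. Conditionally on any rank of $Y$, in place of the event $\bs X\prec Y$, this interval has coverage at least $1-\alpha$ for every $\theta$. Its conditional expected width is finite if $n_-\ne1$ and $n_+\ne1$.
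\end{corollary}

Both results are proved in Appendix B.

\subsection{Coverage for fixed means}

We now return to fixed $\bs\eta$ and arbitrary $\tau_1,\ldots,\tau_p$. By the result of \citet{qu}, some restriction on $\bs\eta$ is needed. It turns out to be enough that the contest among the rivals is not a foregone conclusion.

Put $\Lambda=-\log J$, $\rho_j=F_j'/F_j$ and $\rho=\sum_j\rho_j=-\Lambda'$. Before selection, $\rho_j(u)/\rho(u)$ is the probability that $j$ is the best rival, given that the best rival scores $u$.

\begin{definition}
The dominance of a set of rivals is
\[
q(\bs\eta)=\int\ \sup_{u\le y}\ \max_j\frac{\rho_j(u)}{\rho(u)}\ dJ(y).
\]
\end{definition}

The dominance does not involve $\theta$. It is always less than one, since the ratios $\rho_j/\rho$ are continuous, less than one, and tend to $\tau_j^{-2}/\sum_i\tau_i^{-2}$ as $u\to-\infty$.

When the $\tau_j$ equal a common $\tau$, the dominance is simply \emph{the probability that the rival with the largest mean beats the other rivals}. To see this, let $\eta_1$ be the largest mean. The normal hazard function is increasing and log-concave (Appendix A), so $\rho_j/\rho_1$ is at most one and is nonincreasing in $u$. Therefore $\rho_1/\rho$ is nondecreasing, and $q(\bs\eta)=\int(\rho_1/\rho)\,dJ$.

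\begin{theorem}
\label{thm:fixed}
Let $s=\Psi'(e^{-c})$ and $q_0=(1-1/s)/m$. If $q(\bs\eta)\le q_0$, then the $k$th rival interval has selective coverage at least $1-\alpha$ at $(\bs\eta,\theta)$ for every $\theta\in\bbR$.
\end{theorem}

\begin{proof}
Write the integrand defining $q=q(\bs\eta)$ as $\omega(\Lambda(y))$. Then $\omega$ is nonincreasing and $q=\int_0^\infty\omega(\lambda)e^{-\lambda}d\lambda$. Take $v=e^{-c}$. If $V>0$, then
\[
a_j=\int_{x_v(Y)}^Y\rho_j(u)\,du\le\int_{\Lambda(Y)}^{\Lambda(Y)+A}\omega(\lambda)\,d\lambda\le\int_0^A\omega(\lambda)\,d\lambda\le\frac{qA}{1-V}.
\]
The last step is Chebyshev's integral inequality for the nonincreasing functions $\omega(\lambda)$ and $e^{-\lambda}$ on $[0,A]$.

Let $T(u)=\alpha/2+s(u-v)$ be the tangent to $\Psi$ at $v$. Concavity gives $T\ge\Psi$, and so also $T(u)\ge su$. We claim that $\Pr(N<k\mid Y)\le T(V)$. If $V=0$, all rivals lie in the window and the probability is zero. If $0<V\le1/s$, then $a_j\le A/m$ and Lemma \ref{lem:compare} applies. If $V>1/s$, then $T(V)\ge1$. Lemma \ref{lem:mean} now gives $\Pr(\theta\le L)\le\E T(V)=\alpha/2$.
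\end{proof}

\begin{corollary}
\label{cor:any}
For each $\bar q<1$ there is an $m\in(1,2]$, depending only on $\alpha$ and $\bar q$, for which the interval with $k=2$ has finite expected width and selective coverage at least $1-\alpha$ for all $p\ge2$, all $\theta$, and all $\bs\eta$ with $q(\bs\eta)\le\bar q$.
\end{corollary}

\begin{proof}
For $k=2$ we have $\Psi(v)\ge v^{1-1/m}$, so $e^{c/m}\ge(2/\alpha)^{1/(m-1)}$. Hence $s=(m-1)(e^{c/m}-1)\to\infty$ and $q_0\to1$ as $m\downarrow1$.
\end{proof}

Thus infinite expected width is not the price of protecting arbitrarily weak underdogs. It is the price of also allowing for one arbitrarily dominant rival. If such a rival is present, the interval still retains marginal coverage.

\begin{proposition}
\label{prop:marginal}
Let $p+1$ independent normal groups have arbitrary means and known variances, and apply the $k$th rival interval to whichever group wins. The unconditional probability that it covers the mean of the winner is at least $1-\alpha$.
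\end{proposition}

\begin{proof}
As in \citet{rtt}, condition on the identity of the top $k$ groups and on the outcomes of the rest, the largest of which is $X_{(k)}$. The top $k$ outcomes are then independent and truncated below at $X_{(k)}$. Their $k$ survival ratios are independent and uniform, and $R$ is one of them. So the lower error rate is at most the probability that the maximum of $k$ standard exponential variables exceeds $c$. This is at most the probability that their sum exceeds $c$, which is the probability that a Poisson variable with mean $c$ is less than $k$. Applying Lemma \ref{lem:compare} to $n$ events with $a_j=c/n$ and letting $n\to\infty$ bounds this by $\alpha/2$. The upper error rate is controlled by \eqref{eq:upper} for each winner.
\end{proof}

\section{Comparison with the oracle selective interval}

An oracle who knows $\bs\eta$ knows $J$, and can use the selective density
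\begin{equation}
\psel(y\mid\theta)\propto\phi\{(y-\theta)/\sigma\}\,J(y).
\label{eq:psel}
\end{equation}
The oracle interval $C_{\bs\eta}(y)$ of \citet{ht} consists of the values of $\theta$ for which $y$ lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of \eqref{eq:psel}. Let $L_{\bs\eta}(y)$ be its lower limit, which is the uniformly most accurate lower confidence bound at level $1-\alpha/2$. With $\Gamma_k$ a gamma variable of shape $k$ and scale one, define
\[
K=\frac{c\,\phi(z)}{z\,\bar\Phi(z)}\ \E\max\left\{\frac1{\log(1/\alpha)},\ \frac{1+\alpha}{\Gamma_k}\right\}.
\]

\begin{theorem}
\label{thm:oracle}
For all $p$, $\bs\eta$, $\tau_1,\ldots,\tau_p$, $\sigma$ and $y$,
\begin{align}
\E[\,Y-L\mid Y=y\,]&\le K\,\{y-L_{\bs\eta}(y)\},\label{eq:or1}\\
\E[\,|C|\mid Y=y\,]&\le(K+1)\{3+4\sqrt{\Lambda(y)}\}\,|C_{\bs\eta}(y)|.\label{eq:or2}
\end{align}
If all $p+1$ variances are equal and both intervals are applied to whichever group wins, then at every mean vector the unconditional expected width of $C$ is at most $9(K+1)$ times that of the oracle interval.
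\end{theorem}

The proof is in Appendix B. Table \ref{tab:const} lists some values of the constants. For fixed $k$, Lemma \ref{lem:compare} shows that $c$, and hence $K$, is nonincreasing in integer $m$. The bounds are therefore uniform in $p$ when $m=p$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$k$&$m$&$c$&$q_0$&$K$\\
\hline
2&2&8.75&0.493&11.1\\
3&5&9.60&0.199&6.4\\
3&10&8.12&0.098&5.4\\
4&50&9.05&0.019&4.5\\
\hline
\end{tabular}
\caption{Constants for 95\% intervals, with $q_0$ rounded down.}
\label{tab:const}
\end{table}

Inequality \eqref{eq:or1} holds for each $y$, so it holds in expectation for every $\theta$, however improbable selection may be. In \eqref{eq:or2}, $e^{-\Lambda(y)}$ is the probability that the score $y$ would beat a fresh set of rivals. The two-sided widths are thus comparable unless that probability is very small. Some loss in that case is unavoidable for any procedure that does not know the overall level of the rivals.

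\begin{proposition}
\label{prop:rare}
Fix $\bs\eta$ and let $\tau_1=\cdots=\tau_p$. The width of the oracle interval is bounded in $y$. If $C'$ has selective coverage at least $1-\alpha$ at $(\bs\eta+\delta\bs1,\theta)$ for all real $\delta$ and $\theta$, then its selective expected width at $(\bs\eta,\theta)$ tends to infinity as $\theta\to-\infty$.
\end{proposition}

\section{Adaptation to the distribution of the means}

Under the hierarchical model \eqref{eq:hier}, the rivals have distribution $F=G*N(0,\tau^2)$. The natural oracle now knows $G$, and uses \eqref{eq:psel} with $J=F^p$. Let $L_G(y)$ be its lower limit at level $1-\alpha/2$.

A second benchmark, in the spirit of \citet{clx}, is the smallest expected width that a valid procedure can have at the true $(G,\theta)$. Call a procedure \emph{distribution-free} if its selective coverage is at least $1-\alpha$ for every $\theta$ whenever the rivals are a random sample from a distribution with a density. We allow any set-valued procedure with a measurable graph, including one designed for a particular $(G,\theta)$. The $k$th rival interval is distribution-free by Theorem \ref{thm:main}.

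\begin{theorem}
\label{thm:optimal}
There is a constant $K'$, depending only on $\alpha$, $\sigma/\tau$ and an upper bound on $c$, such that under \eqref{eq:hier}, for every $p$, every $G$ and every $\theta$,
\begin{align}
\E(Y-L)&\le K'\,\E\{Y-L_G(Y)\},\label{eq:opt1}\\
\E|C|&\le K'\,\inf_{C'}\E|C'|,\label{eq:opt2}
\end{align}
where the infimum is over all distribution-free procedures.
\end{theorem}

In particular, with $k$ fixed and $m=p$, one interval is optimal up to one constant for all $p$, $G$ and $\theta$. No smoothness, shape or tail condition is placed on $G$.

The proof, in Appendix B, identifies the optimal width. Up to constants it is the selection bias $\E(Y-\theta)$ plus the expected distance from $Y$ to the oracle's lower bound at level $1-\alpha$. The main step shows that a crowd of rivals just below $Y$, which is what makes $C$ wide, can be likely only if the bias is large or the oracle must also make a large correction.

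\section{Discussion}

Selective coverage and finite expected width are compatible once the rivals supply a small amount of replication. Two rivals drawn from a common population are enough, as is any bound below one on the dominance. In the school example of \citet{ht}, the staff of the selected school can be given a guarantee that holds whatever their own mean is. The superintendent receives a marginal guarantee from the same interval, with no assumption on the means.

The results have several limitations. The hierarchical guarantee averages over the means of the rivals given selection, and does not hold for every realized $\bs\eta$. The fixed-means guarantee needs a bound on $q(\bs\eta)$ chosen in advance. The width comparisons hold up to constant factors, and we have not tried to optimize those other than $K$. We expect the plug-in intervals of \citet{ht} to be shorter in settings where they happen to cover well, and we have not compared the two numerically.

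Finally, the infimum in \eqref{eq:opt2} is over procedures that do not rely on normality of the rivals. A procedure required to be valid only for normal mixtures might have a substantially smaller upper limit for very rare winners. Inequality \eqref{eq:opt1} shows that, relative to the oracle bound, there is only a constant factor to recover at the lower limit.

\appendix

\section{Auxiliary results}

Throughout the appendices we rescale so that $\sigma=1$, and write $M=X_{(1)}$. Let $h=\phi/\bar\Phi$ be the normal hazard function. \citet{sampford} proved that $0<h'<1$ and $h''>0$ on $\bbR$. Since $h'(t)=h(t)\{h(t)-t\}$, it follows that $h(t)>t$ and that $\log h$ is concave. For $t>0$ it also follows that $h(t)\le t+1$ and that $h(t)/t$ is decreasing. We will use the standard bound $h(t)<t+1/t$ for $t>0$ as well. Define
\[
\ell_t(u)=\log\frac{\bar\Phi(t-u)}{\bar\Phi(t)}=\int_0^uh(t-x)\,dx,\qquad u\ge0,
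\]
so that \eqref{eq:L} reads $\ell_{Y-L}(D_k)=c$.

\begin{lemma}
\label{lem:ell}
The function $\ell_t(u)$ is increasing and concave in $u$. For $u>0$ it increases from $0$ to $\infty$ in $t$, and $\ell_t(u)/h(t)$ is nondecreasing in $t$. For $t\ge0$,
\[
\ell_t(u)\le\min\{u\,h(t),\ 3h(t)^2\}.
\]
Moreover, \eqref{eq:arm} holds.
\end{lemma}

\begin{proof}
The first claims hold because $h$ increases from $0$ to $\infty$, and because log-concavity makes $h(t-x)/h(t)$ nondecreasing in $t$. The bound $u\,h(t)$ is immediate. For $t\ge0$ we have $h(t)^2\ge2/\pi$, so
\[
\ell_t(u)\le-\log\bar\Phi(t)\le\log2+t\,h(t)\le3h(t)^2.
\]
Finally, with $t=Y-L$ and $0<u\le D_k$, we have $c\ge\ell_t(u)\ge tu-u^2/2$. Taking $u=\min(D_k,\sqrt{2c})$ gives \eqref{eq:arm}.
\end{proof}

\begin{lemma}
\label{lem:convex}
For normal rivals with fixed means, $\Lambda$, $\rho$ and $\sqrt\Lambda$ are convex, and $-\sum_j\tau_j^{-2}\le\rho'<0$.
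\end{lemma}

\begin{proof}
Let $B=-\log\bar\Phi$, so that $B'=h$ and $\Lambda(y)=\sum_jB\{(\eta_j-y)/\tau_j\}$. All claims except the one about $\sqrt\Lambda$ follow from Sampford's inequalities. The function $2B-h^2/h'$ tends to zero at $-\infty$ and has derivative $h^2h''/(h')^2>0$. Hence $2BB''\ge(B')^2$, which says that $\sqrt B$ is convex. Then $\sqrt\Lambda$ is the Euclidean norm of a vector of nonnegative convex functions, and so is convex.
\end{proof}

Now let $J$ be any positive distribution function for the best rival. The densities \eqref{eq:psel} form an exponential family with support $\bbR$, so $\Pr(Y>y\mid\theta)$ increases continuously from $0$ to $1$ in $\theta$. Define $t_\gamma(y)$ by requiring that this probability equal $\gamma$ at $\theta=y-t_\gamma(y)$. The lower limit of either oracle is then $y-t_{\alpha/2}(y)$, for the appropriate $J$.

\begin{lemma}
\label{lem:oracle}
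With $t=t_\gamma(y)$, we have $t\ge\Phi^{-1}(1-\gamma)$ and
\[
\E[\,e^{\ell_t(D_1)}\mid Y=y\,]\ge1/\gamma.
\]
\end{lemma}

\begin{proof}
Let $Q$ denote probability before selection when $\theta=y-t$, and let $S(x)=Q(Y>x)$. Selection makes $Y$ stochastically larger, so $\gamma\ge S(y)=\bar\Phi(t)$. Next,
\[
\frac1\gamma=1+\frac{Q(M<Y\le y)}{Q(M<Y,\ Y>y)}\le1+\frac{\int_{-\infty}^y\{S(x)-S(y)\}\,dJ(x)}{J(y)S(y)}=\int_{-\infty}^y\frac{S(x)}{S(y)}\,\frac{dJ(x)}{J(y)}.
\]
The last integral is the stated expectation.
\end{proof}

\begin{lemma}
\label{lem:gap}
Under \eqref{eq:hier}, let $\rho=pF'/F$ and $\epsilon=\min(1/4,\tau^2/3)$. For every $G$, every $y$ and every $\gamma\le1/4$,
\[
\E[\,1/D_2\mid Y=y\,]\le\tfrac32\max\{e\rho(y),\ h(t_\gamma(y))/\epsilon\}.
\]
\end{lemma}

\begin{proof}
Condition on $Y=y$. Put $\nu(x)=pF'(y-x)/F(y)$ and $n(u)=\int_0^u\nu(x)\,dx$, the expected number of rivals within distance $u$ of $y$. Then
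\[
\Pr(D_2\le u)\le n(u)^2/2,\qquad\Pr(D_1>u)\le e^{-n(u)}.
\]
The function $g(x)=\nu(x)e^{x^2/(2\tau^2)}$ is a positive mixture of exponential functions, so it is log-convex. Also $g(0)=\rho(y)$. If $d>0$ is such that $g(0)$ and $g(d)$ are at most $1/d$, then $\nu\le1/d$ on $[0,d]$, and
\begin{equation}
\E(1/D_2)=\int_0^\infty\frac{\Pr(D_2\le u)}{u^2}\,du\le\frac1{2d}+\frac1d.
\label{eq:d}
\end{equation}

Let $d_1=1/\{e\rho(y)\}$. If $g(d_1)\le1/d_1$, the lemma follows from \eqref{eq:d}. Otherwise there is a $d<d_1$ with $g(d)=1/d$ and $g(0)\le1/(ed)$. Again \eqref{eq:d} applies, and it suffices to show that $h(t)>\epsilon/d$ for $t=t_\gamma(y)$.

Log-convexity gives $g(x)\ge d^{-1}e^{x/d-1}$ for $x\ge d$. So $\nu(x)\ge1/d$ whenever $2d\le x\le\tau^2/d$, and therefore
\[
n(u)\ge\min(u/d,\ \tau^2/d^2)-2\qquad\text{for all }u\ge0.
\]
If $h(t)\le\epsilon/d$, Lemma \ref{lem:ell} would give $\ell_t(u)\le\epsilon\{n(u)+2\}$. Since $n(D_1)$ is stochastically at most standard exponential, we would have $\E e^{\ell_t(D_1)}\le e^{2\epsilon}/(1-\epsilon)<4$. This contradicts Lemma \ref{lem:oracle}.
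\end{proof}

\section{Proofs of main results}

The lower bounds below use the identity $\E|C'|=\int\Pr(\theta_0\in C')\,d\theta_0$ of \citet{ghosh} and \citet{pratt}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $v=e^{-c}$. Here $N$ is binomial given $Y$, so $\Pr(\theta\le L)=\E\Psi(V)$. It suffices to show that $A\to c$ in probability. The derivative of $\log\psel$ in $y$ is $\rho(y)-(y-\theta)$, so integration by parts and Lemma \ref{lem:convex} give
\[
\E\{\rho(Y)-(Y-\theta)\}^2=\E\{1-\rho'(Y)\}\le1+p/\tau^2.
\]
For fixed $t$, on the event $Y-\theta\le t$ the difference in braces is at least $\rho(\theta+t)-t$, which tends to infinity. Hence $Y-\theta\to\infty$ and $\rho(Y)/(Y-\theta)\to1$ in probability. The length $u$ of the window solves $\ell_{Y-\theta}(u)=c$, so $u(Y-\theta)\to c$ in probability. Since $\rho$ is Lipschitz, $A=u\rho(Y)+O(u^2)\to c$ in probability.
\end{proof}

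\begin{proof}[Proof of Corollary \ref{cor:rank}]
By symmetry it is enough to treat the lower limit. Condition on which rivals exceed $Y$ and on their values. Let $w$ be the smallest of these values, or $\infty$ if there are none. The remaining variables have the selective distribution for $n_-$ independent, identically distributed rivals and an observation with survival function
\[
S_w(y)=\frac{S(y)-S(w)}{1-S(w)},\qquad y<w.
\]
For $x<y<w$ we have $S_w(y)/S_w(x)\le S(y)/S(x)$. So $\theta\le L$ implies that the ratio $R$ formed with $S_w$ is at most $e^{-c}$. This has probability at most $\alpha/2$, by \eqref{eq:main} if $n_-\ge2$ and by Lemma \ref{lem:mean} if $n_-=1$. If $n_-=0$, truncation makes $Y$ stochastically smaller and the unadjusted limit is valid. Finiteness of the expected width follows from \eqref{eq:arm} and the argument after it, applied on each side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
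Fix $y$ and abbreviate $t_\gamma(y)$ to $t_\gamma$.

\emph{The lower limit.} Condition on $Y=y$. Let $t^*=t_{\alpha/2}$, $\ell=\ell_{t^*}$ and $A(u)=\Lambda(y-u)-\Lambda(y)$. The number of rivals within distance $u$ of $y$ is stochastically at most Poisson with mean $A(u)$, and is zero with probability $e^{-A(u)}$. Hence $A(D_1)$ is standard exponential and $A(D_k)$ is stochastically at least $\Gamma_k$. We claim that
\begin{equation}
\ell(u)\ge\min\{\log(1/\alpha),\ A(u)/(1+\alpha)\}\qquad\text{for all }u>0.
\label{eq:claim}
\end{equation}
Suppose this fails at $u_0$, and put $x_0=\ell(u_0)<\log(1/\alpha)$. The function $A$ is convex, $\ell$ is concave, and both vanish at zero, so $A/\ell$ is nondecreasing. Thus $A(u)>(1+\alpha)\ell(u)$ for all $u\ge u_0$, and $\Pr\{\ell(D_1)>x\}\le e^{-(1+\alpha)x}$ for $x\ge x_0$. It follows that
\[
\E e^{\ell(D_1)}\le e^{x_0}+\int_{x_0}^\infty e^{-\alpha x}\,dx<2/\alpha,
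\]
contradicting Lemma \ref{lem:oracle}. This proves \eqref{eq:claim}.

Let $t=Y-L$. If $t>t^*$, Lemma \ref{lem:ell} gives $c=\ell_t(D_k)\ge\ell(D_k)h(t)/h(t^*)$. So in all cases $h(t)\le h(t^*)\max\{1,c/\ell(D_k)\}$. Using \eqref{eq:claim} and $c\ge\log(2/\alpha)$,
\[
t\le h(t)\le c\,h(t^*)\max\left\{\frac1{\log(1/\alpha)},\ \frac{1+\alpha}{A(D_k)}\right\}.
\]
Since $t^*\ge z$, we have $h(t^*)\le t^*h(z)/z$. Taking expectations proves \eqref{eq:or1}, and also
\begin{equation}
\E[\,|C|\mid Y=y\,]\le(K+1)\,t_{\alpha/2}.
\label{eq:Ct}
\end{equation}

\emph{A lower bound on the oracle width.} Put $W=t_{\alpha/2}-t_{1/2}$, so that $W\le|C_{\bs\eta}(y)|$. Let $P(\theta)=\Pr(Y>y\mid\theta)$ and
\[
I(t)=\int_0^\infty e^{-tu-u^2/2}\,\frac{J(y+u)}{J(y)}\,du.
\]
Then $I$ is decreasing and $P(\theta)/\psel(y\mid\theta)=I(y-\theta)$. The density $\psel$ is log-concave, so its hazard increases and its reversed hazard decreases. Therefore
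\[
\frac d{d\theta}\log\frac P{1-P}=\E[Y-y\mid Y>y]+\E[y-Y\mid Y\le y]\le\frac{P+(1-P)}{\psel(y\mid\theta)}.
\]
Equivalently, $P'/(1-P)\le I(y-\theta)$. Integrating from $\theta=y-t_{\alpha/2}$ to $\theta=y-t_{1/2}$ gives $\log(2-\alpha)\le W I(t_{1/2})$, and so
\begin{equation}
1/I(t_{1/2})\le2W.
\label{eq:W}
\end{equation}
At $\theta=y-\rho(y)$, convexity of $\rho$ gives
\[
\log\frac{\psel(y+u\mid\theta)}{\psel(y-u\mid\theta)}=\int_{-u}^u\{\rho(y+x)-\rho(y)\}\,dx\ge0\qquad\text{for all }u>0.
\]
Thus $P\ge1/2$ at this value of $\theta$, which means that $t_{1/2}\ge\rho(y)$.

\emph{The two-sided bound.} Write $\Lambda=\Lambda(y)$ and let $t\ge\rho(y)$. By Lemma \ref{lem:convex},
\[
\sqrt{\Lambda(y+u)}\ge\sqrt\Lambda-tu/(2\sqrt\Lambda).
\]
The integrand of $I(t)$ is therefore at most $e^{-t^2u^2/(4\Lambda)}$ when $tu\le2\Lambda$. It is always at most $e^{\Lambda-tu}$. Hence $I(t)\le(\sqrt{\pi\Lambda}+1)/t$. Taking $t=t_{1/2}$ and using \eqref{eq:W},
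\[
t_{\alpha/2}=W+t_{1/2}\le(3+2\sqrt{\pi\Lambda})\,W.
\]
With \eqref{eq:Ct}, this proves \eqref{eq:or2}.

\emph{The unconditional bound.} Let all variances equal one, and let $H$ be the distribution function of the maximum of all $p+1$ observations. Whichever group wins, $H(y)=J(y)\Phi(y-\theta)$, where $\theta$ is the mean of the winner. Define $g(v)=(H'/H)(H^{-1}(v))$ for $0<v<1$, and $g(v)=0$ for $v\ge1$. With $v=H(y)$,
\[
H(y+u)/H(y)\le2e^{g(2v)u}\qquad\text{for }u\ge0.
\]
For $v<1/2$ this follows from the tangent to the concave function $\log H$ at $H^{-1}(2v)$. For $v\ge1/2$ it follows from $H\le1$.

Since $J(y+u)/J(y)\le H(y+u)/H(y)$, we obtain $1/I(t_{1/2})\ge\{t_{1/2}-g(2v)\}/2$. Since $(\log\Phi)''\ge-1$, we also have
\[
I(t_{1/2})\le I(\rho(y))\le\int_0^\infty e^{-g(v)u}\,\frac{H(y+u)}{H(y)}\,du,
\]
so $1/I(t_{1/2})\ge\{g(v)-g(2v)\}/2$. By \eqref{eq:W},
\[
t_{1/2}\le4W+g(2v),\qquad g(v)-g(2v)\le4W.
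\]
Now take unconditional expectations. The variable $U=H(Y)$ is uniform, and $\E g(U)$ is finite because $H'/H$ grows at most linearly. Thus $\E g(U)=2\E g(2U)$, and the second inequality gives $\E g(2U)\le4\E W$. The first then gives $\E t_{\alpha/2}\le9\E W$, and \eqref{eq:Ct} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rare}]
Let $\tau^2$ be the common variance of the rivals. We have $(\log\psel)''\ge-(1+p/\tau^2)$. Expanding about the mode and integrating shows that $\psel\le B=\{(1+p/\tau^2)/(2\pi)\}^{1/2}$ for all $\theta$. With $P$ as in the preceding proof, $\E[Y-y\mid Y>y]\ge P/(2B)$ and $\E[y-Y\mid Y\le y]\ge(1-P)/(2B)$. So $\log\{P/(1-P)\}$ increases in $\theta$ at rate at least $1/(2B)$, and $|C_{\bs\eta}(y)|\le4B\log(2/\alpha)$.

Let $\bar X$ be the average of the rivals. For $\lambda>0$, the selective distribution at $(\bs\eta+\lambda\tau^2\bs1/p,\ \theta-\lambda)$ has density proportional to $e^{-\lambda(Y-\bar X)}\le1$ with respect to that at $(\bs\eta,\theta)$. Coverage at the former point gives, at the latter,
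\[
\Pr(\theta-\lambda\in C')\ge(1-\alpha)\,\E e^{-\lambda(Y-\bar X)}.
\]
Integrating over $\lambda$ yields $\E|C'|\ge(1-\alpha)\E\{1/(Y-\bar X)\}$. The bound $h(t)-t<1/t$ gives $\E[Y-X_j\mid Y]\le\tau^2/(\eta_j-Y)$ when $Y<\eta_j$. By Jensen's inequality given $Y$,
\[
\E|C'|\ge(1-\alpha)\,\E(\textstyle\min_j\eta_j-Y)_+/\tau^2.
\]
This diverges, because $Y\to-\infty$ in probability as $\theta\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Let $b=\E(Y-\theta)$, which is finite, and write $t_\gamma=t_\gamma(Y)$. Integration by parts in \eqref{eq:psel} and conditioning on $\bs X$ give, respectively,
\[
b=\E\rho(Y),\qquad b=\E h(M-\theta).
\]
For $\gamma\le1/4$ we have $t_\gamma>2/3$ and $h(t_\gamma)\le t_\gamma+1$. By \eqref{eq:arm}, the inequality $D_k\ge D_2$, and Lemma \ref{lem:gap},
\begin{equation}
\E|C|\le z+\sqrt{2c}+\frac{3c}2\left(eb+\frac{\E t_\gamma+1}\epsilon\right)\le K_1(b+\E t_\gamma),
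\label{eq:K1}
\end{equation}
where $K_1$ depends only on $\alpha$, $\tau$ and an upper bound on $c$.

\emph{Comparison with the oracle.} Take $\gamma=\alpha/2\le1/8$ and put $\xi=\ell_{Y-\theta}(D_1)$. Given $\bs X$, this variable is standard exponential. Since $(h^2)'\le2h$,
\[
h(Y-\theta)\le h(M-\theta)+\sqrt{2\xi}.
\]
Let $\mathcal B$ be the event $2h(t_\gamma)\le h(Y-\theta)$, which depends only on $Y$. On $\mathcal B$, Lemma \ref{lem:ell} gives $\ell_{t_\gamma}(D_1)\le\xi/2$. So Lemma \ref{lem:oracle} implies $1_{\mathcal B}\le\gamma\,\E[e^{\xi/2}\mid Y]$. Using $\E e^{\xi/2}=2$ and $\E(\sqrt{2\xi}\,e^{\xi/2})=2\sqrt\pi<4$,
\[
b\le\E h(Y-\theta)\le2\E h(t_\gamma)+\gamma\,\E\{h(Y-\theta)e^{\xi/2}\}\le2\E h(t_\gamma)+(2b+4)/8.
\]
Hence $b\le3\E h(t_\gamma)+1\le9\E t_\gamma$. Substituting in \eqref{eq:K1} proves \eqref{eq:opt1} with constant $10K_1$.

\emph{Width of a competitor above $\theta$.} Let $C'$ be distribution-free. Fix $\lambda>0$ and $\theta_0=\theta+\lambda$. Let $y_\alpha(x)$ be the $\alpha$ quantile of $N(\theta_0,1)$ truncated to $(x,\infty)$, and put
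\[
\chi'=1\{\theta_0\in C'\},\qquad\chi=1\{Y>y_\alpha(M)\}.
\]
Consider the model in which $Y$ has mean $\theta_0$ and the rivals are drawn from $F$ truncated to $(-\infty,x]$. Under its selective distribution, $\chi'$ has mean at least $1-\alpha$ and $\chi$ has mean exactly $1-\alpha$. That distribution has density proportional to $e^{\lambda Y}1\{M\le x\}$ with respect to the true one. Therefore
\[
\E[(\chi'-\chi)\,e^{\lambda Y}1\{M\le x\}]\ge0\qquad\text{for every }x.
\]
The function $e^{-\lambda y_\alpha(x)}$ is bounded and continuous, and decreases to zero. Integrating the last display against the finite measure $-d\,e^{-\lambda y_\alpha(x)}$ gives
\[
\E[(\chi'-\chi)\,e^{\lambda\{Y-y_\alpha(M)\}}]\ge0.
\]
Also $(\chi'-\chi)(1-e^{\lambda\{Y-y_\alpha(M)\}})\ge0$ pointwise. Adding these inequalities shows that $\E\chi'\ge\E\chi$.

If $\lambda\le h(M-\theta)/2$, then $h(x-\theta_0)\ge h(x-\theta)-\lambda\ge h(x-\theta)/2$ for all $x\ge M$. The integral of $h(x-\theta_0)$ over $[M,y_\alpha(M)]$ is $-\log(1-\alpha)$, so in this case
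\[
\E[\chi\mid\bs X]=\exp\left\{-\int_M^{y_\alpha(M)}h(x-\theta)\,dx\right\}\ge(1-\alpha)^2.
\]
Integrating over $\lambda$ gives
\begin{equation}
\E|C'\cap(\theta,\infty)|\ge(1-\alpha)^2\,\E h(M-\theta)/2\ge b/4.
\label{eq:above}
\end{equation}

\emph{Width of a competitor below $\theta$.} For $\theta_0<\theta$, keep the distribution of the rivals equal to $F$. The selective likelihood ratio of $\theta$ to $\theta_0$ is an increasing function of $Y$. The Neyman--Pearson lemma therefore gives $\Pr(\theta_0\in C')\ge\Pr(\theta_0>Y-t_\alpha)$. Integrating over $\theta_0<\theta$,
\begin{equation}
\E|C'\cap(-\infty,\theta)|\ge\E(\theta-Y+t_\alpha)_+\ge\E t_\alpha-b.
\label{eq:below}
\end{equation}
By \eqref{eq:above} and \eqref{eq:below}, $b+\E t_\alpha\le8\E|C'|$. Applying \eqref{eq:K1} with $\gamma=\alpha$ proves \eqref{eq:opt2}, and the theorem holds with $K'=10K_1$.
\end{proof}

\end{document}
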